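\documentclass{ifacconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\lb}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{{\bar\tau}}
\newcommand{\qb}{{\bar q}}
\newcommand{\RR}{{\mathbf{R}}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the local five-arc bound for nondegenerate two-input driftless 3D systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a driftless system in dimension three whose two controls take values in a square. Sigalotti proved that, near a point where five triples of vector fields and Lie brackets are linearly independent, every sufficiently short time-optimal trajectory consists of at most five bang or singular arcs. We give a short proof of this theorem from the Pontryagin maximum principle and the implicit function theorem. One variation, which transfers a small corner between two switchings of the same type, settles both the case where the two controls switch and the single-input case, for which the original proof quotes a separate theorem.
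\end{abstract}

\end{frontmatter}

\section{Introduction}

The maximum principle alone does not bound the number of times an optimal control switches. Such bounds matter because they are the first step towards an optimal synthesis, and because they exclude chattering (see \cite{SL}).

This note concerns the time-optimal problem for
\begin{equation}\label{sys}
\dot q=u_1X_1(q)+u_2X_2(q),\qquad (u_1,u_2)\in[-1,1]^2,
\end{equation}
where $X_1,X_2$ are smooth vector fields on a three-dimensional manifold $M$. Its solutions are the shortest paths of a sub-Finsler structure. The Heisenberg group is treated in \cite{BLD} and \cite{BBLS}, and general contact structures are studied through normal forms in \cite{AC}. Polyhedral sub-Finsler structures can have chattering geodesics, as shown in \cite{LZ}.

Freezing one of the controls in \eqref{sys} gives a single-input system with drift. For these systems, local bounds on the number of arcs in dimension three were obtained, under bracket conditions, in \cite{Sussmann}, \cite{Schattler}, \cite{AG}, and \cite{AS}, among others.

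For the full system, \cite{Sigalotti} proved that short time-optimal trajectories have at most five arcs near a point where suitable brackets are independent (Theorem~\ref{t:main} below). That proof has two parts. When both controls switch, it applies the second-order condition of \cite{AG}. To this end it shows that the extremal lift is unique and that the inner arcs have almost equal lengths, parameterizes the admissible variations, and computes the signature of the second variation. When one control is constant, it invokes \cite[Theorem~3]{AS}.

We prove the same theorem without any of these steps and without the single-input theorem. We still vary the lengths of the arcs, but only in one way. Suppose that the trajectory switches twice from a vector field $A$ to a vector field $B$. We lengthen the two arcs meeting at the first corner and shorten the two arcs meeting at the second. The displacements cancel at first order, while at second order both corners produce a positive multiple of $[A,B]$, which saves time. This is what prevents a switching from being repeated. A control that turns around the square has four types of switching, hence at most five arcs. A control that oscillates along one side has two types, hence at most three arcs.

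For the Heisenberg group, this variation is the test vector used in \cite[Proposition~10]{BBLS}. Our observation is that it carries over to the general case with no information on the lengths of the arcs, and that a weighted version of it handles the single-input case. The normalization of the covector and the division into two cases follow \cite{Sigalotti}. The discussion of the convexity of the switching function is classical (see \cite{Schattler,SL}), and so is the motion of the covector along the dual polygon (see, e.g., \cite{ALS}).

\section{Notation and necessary conditions for time-optimality}

We view vector fields as derivations, with $[X,Y]=XY-YX$, and we set
\begin{gather*}
X(u)=u_1X_1+u_2X_2,\qquad X_\pm=X_1\pm X_2,\\
X_{12}=[X_1,X_2],\qquad X_{\pm12}=[X_\pm,X_{12}].
\end{gather*}
The flow of $X$ is $e^{tX}$, and $P^*Y=(P^{-1})_*Y$ is the pull-back of $Y$ by a local diffeomorphism $P$.

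Let $q:[0,T']\to M$, with $T'>0$, be a trajectory of \eqref{sys} with measurable control $u(\cdot)$. It is \emph{time-optimal} if no trajectory joins $q(0)$ to $q(T')$ in less time. Given a reference time $\tb\in[0,T']$, we write $\qb=q(\tb)$ and we let $P_t$ be the flow of $X(u(\cdot))$ from time $\tb$ to time $t$. It is defined near $\qb$, and every smooth vector field $Y$ satisfies
\begin{equation}\label{pull}
\frac{d}{dt}P_t^*Y=P_t^*[X(u(t)),Y]\quad\text{for a.e. }t.
\end{equation}

\subsection{First-order conditions: the maximum principle}

The only result of control theory that we quote is the following (see \cite[Chapter~12]{AgrachevSachkov}).

\begin{theorem}[Maximum principle]\label{t:pmp}
If $q(\cdot)$ is time-optimal, there exist a constant $H\ge0$ and a curve $\lb(t)\in T^*_{q(t)}M\setminus\{0\}$, called an \emph{extremal lift}, with the following properties. For every vector field $Y$ and every reference time $\tb$, the function $\phi_Y(t)=\langle\lb(t),Y(q(t))\rangle$ satisfies
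\begin{equation}\label{transport}
\phi_Y(t)=\langle\lb(\tb),(P_t^*Y)(\qb)\rangle.
\end{equation}
Moreover, writing $\phi_\star$ for $\phi_{X_\star}$, we have almost everywhere
\begin{equation}\label{max}
u_1\phi_1+u_2\phi_2=|\phi_1|+|\phi_2|=H.
\end{equation}
\end{theorem}

By continuity, the second equality in \eqref{max} holds everywhere. From \eqref{pull} and \eqref{transport}, each $\phi_Y$ is Lipschitz and $\dot\phi_Y=\phi_{[X(u),Y]}$ almost everywhere. In particular,
\begin{equation}\label{dphi}
\dot\phi_1=-u_2\phi_{12},\qquad \dot\phi_2=u_1\phi_{12}.
\end{equation}
If $X_1,X_2,X_{12}$ are independent along $q(\cdot)$, then $H>0$. Otherwise $\phi_1=\phi_2=0$, so $\phi_{12}$ never vanishes and \eqref{dphi} forces $u=0$, which is not time-optimal.

Arcs are defined with respect to a given lift. A \emph{bang arc} is a maximal open interval on which neither $\phi_1$ nor $\phi_2$ vanishes. On it $u_i=\operatorname{sign}\phi_i$, so $X(u)$ is one of the four fields $\pm X_+$, $\pm X_-$. A \emph{singular arc} is a maximal open interval on which one of $\phi_1,\phi_2$ is identically zero and the other has no zero.

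\subsection{A second-order condition}

Suppose that a time-optimal trajectory contains consecutive bang arcs $I_0,\dots,I_n$, separated by the switching times $\tau_1<\dots<\tau_n$. Let $Y_i$ be the value of $X(u)$ on $I_i$. We call $(Y_0,\dots,Y_n)$ the \emph{pattern} of these arcs. A vector field is invariant under its own flow, so
\[
h_i=P_t^*Y_i,\qquad t\in\overline{I_i},
\]
does not depend on $t$. By \eqref{transport} and \eqref{max},
\begin{equation}\label{level}
\langle\lb(\tb),h_i(\qb)\rangle=H,\qquad i=0,\dots,n.
\end{equation}
Put $\sigma(Y,Y')=\langle\lb(\tb),[Y,Y'](\qb)\rangle$ and, for $\al\in\RR^{n+1}$,
\[
Z_\al=\sum_{i}\al_ih_i,\qquad
Q(\al)=\sum_{i<j}\al_i\al_j\,\sigma(h_i,h_j).
\]
The next statement is a version of the condition of \cite{AG}. In this form it has a short direct proof.

\begin{proposition}\label{p:second}
If $H>0$ and the vectors $h_i(\qb)$ span $T_\qb M$, then $Q(\al)\le0$ whenever $Z_\al(\qb)=0$.
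\end{proposition}

\begin{pf}
Add a small real number $\beta_i$ to the length of each $I_i$. Since $e^{\beta_iY_i}\circ P_t=P_t\circ e^{\beta_ih_i}$ for $t\in I_i$, the final point becomes $P_{T'}(F(\beta))$, where
\[
F(\beta)=e^{\beta_nh_n}\circ\dots\circ e^{\beta_0h_0}(\qb).
\]
By optimality, $F(\beta)=\qb$ implies $\sum_i\beta_i\ge0$.

The differential of $F$ at $0$ is $\beta\mapsto Z_\beta(\qb)$, which is onto. By the implicit function theorem, $F^{-1}(\qb)$ contains a curve $\beta(\eps)=\eps\al+O(\eps^2)$. Choose a smooth function $\psi$ with $\psi(\qb)=0$ and $d_\qb\psi=\lb(\tb)$. In the Taylor expansion of $\psi\circ F$, the linear term is $(Z_\beta\psi)(\qb)$, and the quadratic term is obtained by applying to $\psi$, at $\qb$, the operator
\[
\frac12\sum_i\beta_i^2h_i^2+\sum_{i<j}\beta_i\beta_jh_ih_j
=\frac12Z_\beta^2+\frac12\sum_{i<j}\beta_i\beta_j[h_i,h_j].
\]
Now $(Z_\al^2\psi)(\qb)=0$ because $Z_\al(\qb)=0$. Using \eqref{level}, we get
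\[
0=\psi(F(\beta(\eps)))=H\sum_i\beta_i(\eps)+\frac{\eps^2}{2}Q(\al)+O(\eps^3).
\]
The first term on the right is nonnegative, so $Q(\al)\le0$.\hfill$\square$
\end{pf}

\section{The five-arc bound}

The following is \cite[Theorem~2]{Sigalotti}. We prove it for every choice of the extremal lift.

\begin{theorem}\label{t:main}
Let $\dim M=3$ and let $\Omega$ be a relatively compact neighborhood of a point $q_0\in M$. Assume that each of the five triples
\[
(X_1,X_2,X_{12}),\qquad (X_i,X_{12},X_{\pm12}),\quad i=1,2,
\]
is linearly independent at every point of $\overline\Omega$. Then, for some $T>0$, all time-optimal trajectories $q:[0,T']\to\Omega$ of \eqref{sys} with $T'\le T$ consist of at most five bang or singular arcs. Those that contain a singular arc consist of that arc, preceded by at most one bang arc and followed by at most one bang arc.
\end{theorem}

From now on $T'\le T\le1$, constants depend only on $\Omega$, $X_1$, $X_2$ and an auxiliary Riemannian metric, and lifts are scaled so that $|\phi_1(0)|+|\phi_2(0)|+|\phi_{12}(0)|=1$.

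On $\overline\Omega$, any smooth vector field is a combination of $X_1$, $X_2$, $X_{12}$ with bounded coefficients. Hence $(\phi_1,\phi_2,\phi_{12})$ solves a linear differential equation with uniformly bounded coefficients. It follows that $\lb=O(1)$, that $\phi_1,\phi_2,\phi_{12}$ vary by $O(T)$ on $[0,T']$, and that
\begin{equation}\label{norm}
|\phi_1|+|\phi_2|+|\phi_{12}|=1+O(T).
\end{equation}

The corner transfer gives the following lemma: a repeated switching forces $\phi_{12}$ to be small. Only the first of the five triples is needed here.

\begin{lemma}\label{l:corner}
Let $X_1,X_2,X_{12}$ be linearly independent on the compact set $\overline\Omega$. There exist $T,C>0$ with the following property. Let one of $A,B$ be $\pm X_+$ and the other $\pm X_-$. Let $I_0,\dots,I_n$ be consecutive bang arcs of a time-optimal trajectory $q:[0,T']\to\Omega$ with $T'\le T$, whose lift is scaled as above, and put $s=\tau_n-\tau_1$.
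\begin{itemize}
\item[(i)] If the pattern is $(A,B,-A,-B,A,B)$, then
\[|\phi_{12}(\tau_1)|\le Cs.\]
\item[(ii)] If the pattern is $(A,B,A,B)$, then
\[|\phi_{12}(\tau_1)|+|\phi_{12}(\tau_3)|\le Cs^2.\]
\end{itemize}
\end{lemma}

\begin{pf}
Let $\tau_i$ be a switching from $A$ to $B$. By \eqref{max}, $\phi_B\le H$, with equality at $\tau_i$. Its left derivative there, which is $\phi_{[A,B]}(\tau_i)$, is therefore nonnegative. Since $[A,B]=\pm2X_{12}$ and $[h_{i-1},h_i]=P_{\tau_i}^*[A,B]$, we obtain
\begin{equation}\label{corner}
\sigma(h_{i-1},h_i)=2|\phi_{12}(\tau_i)|.
\end{equation}

We say that a vector field is $O(r)$ if its value and its covariant derivative at $\qb$ are $O(r)$. Thus $\sigma(O(r),O(r'))=O(rr')$. Each $h_i$ below is the pull-back of $Y_i$ by at most four flows of $\pm A,\pm B$, of total duration at most $s$. Its Taylor expansion in these durations is given by \eqref{pull}, with remainders that are uniform for small $T$ because $\overline\Omega$ is compact.

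(i) Take $\tb=\tau_1$, so that $h_0=A$, $h_1=B$, and $h_i=Y_i+O(s)$ for all $i$. By \eqref{level}, the values at $\qb$ of
\begin{align*}
h_1-h_0&=B-A,\\
h_2-h_1&=-A-B+O(s),\\
h_0+h_1-h_4-h_5&=O(s)
\end{align*}
lie in the plane $\ker\lb(\tb)$, while $h_0(\qb)$ does not. For small $T$ the first two values are uniformly independent. Hence the $h_i(\qb)$ span $T_\qb M$, and the third value is a combination of the first two with coefficients $O(s)$. In other words, $Z_\al(\qb)=0$ for some
\[
\al=(1,1,0,0,-1,-1)+O(s).
\]
By Proposition~\ref{p:second} and \eqref{corner},
\begin{align*}
0\ge Q(\al)&=2\sigma(A,B)+\sigma(A+B,-A-B)+O(s)\\
&=4|\phi_{12}(\tau_1)|+O(s).
\end{align*}

(ii) Take $\tb=\tau_2$ and let $t_1,t_2$ be the lengths of $I_1,I_2$, so that $s=t_1+t_2$. Then $h_1=B$, $h_2=A$, and
\begin{align*}
h_0&=(e^{-t_1B})^*A=A+t_1U,\\
h_3&=(e^{t_2A})^*B=B+t_2V,
\end{align*}
where both $U$ and $V$ are $[A,B]+O(s)$. For small $T$ the fields $A,B,U$ are uniformly independent at $\qb$. Hence the $h_i(\qb)$ span $T_\qb M$, and there are numbers $\rho=1+O(s)$ and $x,y=O(s)$ such that the vector field
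\[
R=\rho U+xA+yB-V=O(s)
\]
vanishes at $\qb$. We have $Z_\al=t_1t_2R$ for
\[
\al=\bigl(\rho t_2,\ t_1(1+yt_2),\ -t_2(\rho-xt_1),\ -t_1\bigr).
\]
Let $W=\al_0h_0+\al_1h_1=O(s)$. Since $\al_2h_2+\al_3h_3=Z_\al-W$ and $\sigma(W,W)=0$,
\[
Q(\al)=\al_0\al_1\sigma(h_0,h_1)+\al_2\al_3\sigma(h_2,h_3)+t_1t_2\,\sigma(W,R).
\]
For small $T$, both $\al_0\al_1$ and $\al_2\al_3$ are at least $t_1t_2/2$. Moreover, $\sigma(W,R)=O(s^2)$. Proposition~\ref{p:second} and \eqref{corner} give
\[
0\ge\frac{Q(\al)}{t_1t_2}\ge|\phi_{12}(\tau_1)|+|\phi_{12}(\tau_3)|-Cs^2,
\]
as required.\hfill$\square$
\end{pf}

It remains to read off the possible patterns from the maximum principle.

{\bf Proof of Theorem~\ref{t:main}.}
We decrease $T$ finitely many times, each time independently of the trajectory.

\emph{Case 1: each of $\phi_1$ and $\phi_2$ has a zero.}
Then $\phi_1,\phi_2=O(T)$, so \eqref{norm} gives $|\phi_{12}|\ge1/2$ on $[0,T']$. The point $(\phi_1,\phi_2)$ stays on the square $|\phi_1|+|\phi_2|=H>0$, and by \eqref{max} and \eqref{dphi}
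\[
\phi_1\dot\phi_2-\phi_2\dot\phi_1=H\phi_{12}.
\]
Its polar angle is thus a strictly monotone Lipschitz function on $[0,T']$. The point meets the axes finitely many times and visits the quadrants in cyclic order. So the trajectory consists of finitely many bang arcs, with pattern $(A,B,-A,-B,A,B,\dots)$. If there were six of them, Lemma~\ref{l:corner}(i) would give $1/2\le CT$, which is false for small $T$.

\emph{Case 2: one of $\phi_1$ and $\phi_2$ has no zero.}
The hypotheses are preserved by exchanging $X_1$ with $X_2$ and by changing the sign of $X_2$. We may therefore assume that $\phi_2>0$. Then $u_2=1$, and $\phi_1$ has the Lipschitz derivative $-\phi_{12}$. Differentiating once more, we find almost everywhere
\begin{equation}\label{ddphi}
\ddot\phi_1=\frac{1+u_1}{2}\,a_++\frac{1-u_1}{2}\,a_-,
\qquad a_\pm=\mp\phi_{\pm12}.
\end{equation}
In particular, $\ddot\phi_1=a_+$ where $\phi_1>0$, and $\ddot\phi_1=a_-$ where $\phi_1<0$.

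If $\phi_1$ has at most one zero, the trajectory consists of at most two bang arcs. Otherwise $\phi_{12}$ also has a zero, by Rolle's theorem. Then $\phi_1,\phi_{12}=O(T)$, and $\phi_2=1+O(T)$ by \eqref{norm}. Expanding $X_2$ in each of the two frames $(X_1,X_{12},X_{\pm12})$ gives $\phi_2=O(T)+O(|a_\pm|)$. For small $T$ we deduce that $|a_\pm|\ge c$ on $[0,T']$, with a uniform constant $c>0$. The continuous functions $a_+$ and $a_-$ thus have constant signs, and there are three possibilities.

(a) \emph{$a_+$ and $a_-$ have the same sign.}
By \eqref{ddphi}, $\phi_1$ is strictly convex or strictly concave. It has at most two zeros, so the trajectory consists of at most three bang arcs.

(b) \emph{$a_-<0<a_+$.}
On a bang arc, $|\phi_1|$ is positive and convex, so it cannot vanish at both ends. The zero set of $\phi_1$ is therefore an interval. The trajectory consists of a singular arc and at most one bang arc on each side.

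(c) \emph{$a_+<0<a_-$.}
If $\phi_1\equiv0$, the trajectory is a single singular arc. Otherwise it has a bang arc. On any bang arc, the second derivative of $|\phi_1|$ is at most $-c$. If the arc has length $\ell$ and $\phi_1$ vanishes at its endpoint $\tau$, then the value of $|\phi_1|$ at the other endpoint is at most $|\dot\phi_1(\tau)|\ell-c\ell^2/2$. Consequently
\begin{equation}\label{slope}
|\phi_{12}(\tau)|=|\dot\phi_1(\tau)|\ge c\ell/2.
\end{equation}
So every endpoint of a bang arc that lies in $(0,T')$ is a simple zero of $\phi_1$, and on its other side lies another bang arc, with the opposite value of $u_1$.

Proceeding from one bang arc in both directions, we either exhaust $[0,T']$ with at most three bang arcs or find four consecutive ones. In the latter case the pattern is $(A,B,A,B)$ with $\{A,B\}=\{X_+,-X_-\}$. Applying \eqref{slope} to the two inner arcs and then Lemma~\ref{l:corner}(ii), we get
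\[
cs/2\le|\phi_{12}(\tau_1)|+|\phi_{12}(\tau_3)|\le Cs^2.
\]
Since $0<s\le T$, this is impossible for $T<c/(2C)$.

In every case there are at most five arcs. Singular arcs appear only in (b) and in the first alternative of (c), where the trajectory has the stated form.\hfill$\square$

\section{Conclusion}

Under the bracket conditions of Theorem~\ref{t:main}, the maximum principle leaves only two ways for a short optimal trajectory to have more than three arcs: its control turns around the square, or it oscillates along one side. In both situations, transferring a corner shortens the trajectory as soon as a switching is repeated. This yields the bound of five arcs, and the bound of three arcs when one of the switching functions $\phi_1,\phi_2$ has no zero.

\end{document}
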